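# A Short Proof of Componentwise Superlinear Convergence of Primal-Dual Interior Point Algorithms at Nondegenerate Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the superlinear convergence theorem of Gould, Orban, Sartenaer and Toint for primal-dual interior point methods, with their preconditioned stopping test and their full range of tolerances and barrier updates. As in that theorem, a subsequence of iterates is assumed to converge to a nondegenerate solution, and the primal-dual Newton step to be accepted along it. Every sufficiently late Newton step is then accepted and the whole sequence converges. The rate is Q-superlinear in each component in which the limiting tangent of the central path is nonzero, with order arbitrarily close to two for suitable parameters. The proof uses one Taylor estimate and linear algebra. Sufficient conditions for the acceptance hypothesis are also given. An example shows that this hypothesis can fail for some of the parameters for which the original report asserts it.

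**Keywords:** primal-dual interior point method, preconditioned stopping test, componentwise Q-superlinear convergence.

## 1 Introduction

This paper concerns the final iterations of primal-dual interior point algorithms for the problem

$$\text{NLP}\equiv\begin{cases}\min & f(x)\\ \text{s.t.} & Ax=b\\ & c(x)\ge 0,\end{cases}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^p$ ($p\ge1$) are smooth, $A\in\mathbb R^{m\times n}$, and no convexity is assumed. For each term of a sequence $\mu_k\searrow0$, such an algorithm minimizes $f(x)-\mu_k\sum_i\log c_i(x)$ subject to $Ax=b$ until a stopping test is met. Each of these inner minimizations begins with a primal-dual Newton step.

Gould, Orban, Sartenaer and Toint [7] analyze this scheme when the stopping test measures the dual residual in a preconditioned seminorm, as in the method of [3]. Their main result is [7, Theorem 9].¹ It states that, if a subsequence converges to a nondegenerate solution and the Newton step is used along it, then the whole sequence converges componentwise Q-superlinearly, in coordinates where the limiting tangent of the central path has no zero entry. Their argument parameterizes the perturbed optimality conditions by the implicit function theorem, compares norms, bounds the distance to the central path, and checks strict feasibility in four separate cases.

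Earlier superlinear convergence results include [2, 12], and the componentwise analysis is carried over to systems of equations in [8]. Armand and Benoist [1] prove that primal-dual Newton iterates become tangent to the central path. The closest later proofs known to us are those of Heeman and Forsgren [9], who allow higher-order extrapolation, and of Obara, Okuno and Takeda [10], who work on Riemannian manifolds. The first compares the new point with an implicitly defined trajectory, and the second follows the feasibility estimates of [7]. Both use unpreconditioned stopping tests.

Our proof works with the residual of the Newton point and constructs no trajectory. A small residual gives strict feasibility at once, because two numbers with positive sum and positive product are positive. It follows that the inequality $\|w_k-w^*\|\le\beta\mu_k$ for the primal-dual error reproduces itself, when $\beta$ and $k$ are large. For an unpreconditioned test this is the entire proof. The preconditioned test costs one more lemma, in which an explicit change of the multipliers absorbs the part of the residual that the seminorm controls only weakly.

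Several ingredients are borrowed. Quadratic bounds on the Newton residual are standard (see [2, 7, 8]), and the mixed form (3.1) is familiar from sequential quadratic programming [5, §12.4]. The sign argument occurs in the proof of [7, Lemma 1], which adapts Wright and Jarre [11], although it is not applied to the Newton point there. That strict complementarity makes feasibility automatic is also observed in [9]. Reading componentwise rates from a first-order expansion follows [6, 7]. Our contributions are the shorter arrangement, the treatment of the preconditioner in Lemma 4, and the example in §6.

We prove [7, Theorem 9 and Corollary 10] for their whole parameter range. One auxiliary statement, however, needs correction. Theorem 6 of [7] asserts that the Newton step is always accepted asymptotically, and §6 shows that this can fail when the dual tolerance is loose. We prove it under an additional condition whose exponent is sharp. Our proof of the main theorem does not use that condition.

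Section 2 fixes notation and assumptions, §3 contains the Taylor estimate, and §4 states the algorithm. The convergence proof occupies §5. The example is in §6, and §7 concludes.

¹ Statement and equation numbers from [7], and our comments on them, refer to the report dated April 26, 2000. We have not compared it with the journal version.

## 2 Notation and assumptions

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean and $e$ is the vector of ones. The symbols $\mathcal O,o,\Omega,\Theta$ have their usual meanings. For sequences they refer to $k\to\infty$ in the index set under discussion, with constants independent of $k$. Index sets $\mathcal K$ are infinite.

Let $J(x)$ be the Jacobian of $c$, and let $C(x)=\operatorname{diag}(c(x))$ and $Z=\operatorname{diag}(z)$. The columns of $N$ form an orthonormal basis of the nullspace of $A$. Points and steps are split as $w=(x,y,z)$ and $d=(d_x,d_y,d_z)$ in $\mathbb R^{n+m+p}$. With the Lagrangian $\mathcal L(w)=f(x)+y^T(Ax-b)-z^Tc(x)$, set

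$$F(w)=\begin{bmatrix}\nabla_x\mathcal L(w)\\ Ax-b\\ C(x)z\end{bmatrix},\qquad F'(w)=\begin{bmatrix}\nabla_{xx}\mathcal L(w)&A^T&-J^T(x)\\ A&0&0\\ ZJ(x)&0&C(x)\end{bmatrix},\qquad u=\begin{bmatrix}0\\0\\e\end{bmatrix}.$$

The primal-dual equations for the barrier parameter $\mu$ are then $F(w)=\mu u$.

### 2.2 Assumptions

Fix $w^*$ with $F(w^*)=0$ and $(c(x^*),z^*)\ge0$, and let $\mathcal A=\{i\mid c_i(x^*)=0\}$. We assume the following.

**A1** The functions $f$ and $c$ have Lipschitz continuous second derivatives near $x^*$.

**A2** The rows of $A$ and the gradients $\nabla c_i(x^*)$, $i\in\mathcal A$, are linearly independent.

**A3** We have $h^T\nabla_{xx}\mathcal L(w^*)h>0$ whenever $h\ne0$, $Ah=0$ and $\nabla c_i(x^*)^Th=0$ for all $i\in\mathcal A$.

**A4** We have $c_i(x^*)+z_i^*>0$ for all $i$.

Assumptions **A2**–**A4** are the nondegeneracy conditions of [7], and **A1** follows from the three continuous derivatives required there.

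## 3 Preliminary results

The following facts are classical (see [4, 5]). We include their proofs for completeness.

**Lemma 1** *Under **A1**–**A4**, $F'(w)$ has a uniformly bounded inverse near $w^*$. Moreover, uniformly for $w$ and $w+d$ near $w^*$,*

$$F(w+d)=F(w)+F'(w)d+\mathcal O\big(\|d_x\|(\|d_x\|+\|d_z\|)\big),\tag{3.1}$$

$$w-w^*=F'(w^*)^{-1}F(w)+\mathcal O(\|F(w)\|^2).\tag{3.2}$$

**Proof.** Suppose $F'(w^*)d=0$. The third block row and **A4** give $\nabla c_i(x^*)^Td_x=0$ for $i\in\mathcal A$ and $[d_z]_i=0$ for $i\notin\mathcal A$. As $Ad_x=0$, multiplying the first row by $d_x^T$ leaves $d_x^T\nabla_{xx}\mathcal L(w^*)d_x=0$. Hence $d_x=0$ by **A3**, and then $d=0$ by the first row and **A2**. The first claim follows by continuity.

Write $F(w)=a(x)+G(x)z+(A^Ty,0,0)$, where $a$ and $G$ have Lipschitz derivatives. The remainder in (3.1) is the Taylor remainder of $x\mapsto a(x)+G(x)z$, which is $\mathcal O(\|d_x\|^2)$, plus $(G(x+d_x)-G(x))d_z$. This proves (3.1).

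In particular, $F'(w^*)^{-1}F(w)=w-w^*+\mathcal O(\|w-w^*\|^2)$. Near $w^*$ this implies $\|w-w^*\|=\mathcal O(\|F(w)\|)$, and (3.2) follows. □

We define

$$v=F'(w^*)^{-1}u\ne0.$$

This is the limiting tangent of the central path, denoted $\dot w(0)$ in [7], but only its definition will be used.

## 4 The algorithm

We say that a pair $(x,z)$ *passes test $k$* if

$$Ax=b,\qquad (c(x),z)>0,\tag{4.1}$$

$$\|C(x)z-\mu_ke\|\le\epsilon_k^{\rm C},\tag{4.2}$$

$$\|\nabla f(x)-J^T(x)z\|_{[M]}\le\epsilon_k^{\rm D}.\tag{4.3}$$

The seminorm and its preconditioner are

$$\|g\|_{[M]}^2=g^TN(N^TMN)^{-1}N^Tg,\qquad M=W+J^T(x)C^{-1}(x)ZJ(x),$$

where the symmetric matrix $W$ may depend on $k$ and on the pair tested.

The iterate $(x_k,z_k)$ passes test $k$, so our $w_k$ is the $w_{k+1}$ of [7]. As in [7, (4.9)], $y_k$ is the least-squares multiplier

$$y_k=-(AA^T)^{-1}A\big(\nabla f(x_k)-J^T(x_k)z_k\big),\tag{4.4}$$

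which minimizes $\|\nabla_x\mathcal L(x_k,y,z_k)\|$ over $y$.

> **Algorithm 4.1: [Outer iteration $k$]**
>
> **Newton step.** If $F'(w_k)$ is nonsingular, compute $w_k^{\rm N}=w_k+d_k$, where
> $$F'(w_k)d_k=\mu_{k+1}u-F(w_k).\tag{4.5}$$
> If $(x_k^{\rm N},z_k^{\rm N})$ passes test $k+1$, take it as $(x_{k+1},z_{k+1})$ and call $k$ *successful*.
>
> **Inner minimization.** If $k$ is not successful, find by any method a pair $(x_{k+1},z_{k+1})$ that passes test $k+1$.

This is the algorithm of [7] with the Newton point as first inner iterate. The successful indices are those at which the assignment [7, (6.26)] is made. We impose two further assumptions.

**A5** There are constants $\epsilon_M,\kappa_W>0$ such that every preconditioner used satisfies $\lambda^{\min}[N^TMN]\ge\epsilon_M$ and $\|N^TWN\|\le\kappa_W$.

**A6** We have $\mu_k\searrow0$. For some constants $0<\underline\kappa\le\overline\kappa<1$ and exponents $\gamma_k\in[0,1)$, and for large $k$,

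$$\underline\kappa\mu_k\le\epsilon_k^{\rm C}\le\overline\kappa\mu_k,\qquad \epsilon_k^{\rm D}=\Theta(\mu_k^{1+\gamma_k}),\tag{4.6}$$

$$\mu_k^2=o\big(\mu_{k+1}^{1+\gamma_{k+1}}\big).\tag{4.7}$$

In particular, $\mu_k^2=o(\mu_{k+1})$. The updating rule of [7] is

$$\mu_{k+1}=\Theta(\mu_k^{\tau_k}),\qquad 1+\epsilon_\tau\le\tau_k\le\frac{2}{1+\gamma_{k+1}}-\epsilon_\tau,\tag{4.8}$$

for a constant $\epsilon_\tau>0$. Even with $\Omega$ in place of $\Theta$, it gives $\mu_{k+1}^{1+\gamma_{k+1}}=\Omega(\mu_k^{2-\epsilon_\tau})$ and hence (4.7). Thus **A1**–**A6** all follow from the hypotheses of [7].

## 5 Local convergence analysis

Suppose that $\{w_k\}_{\mathcal K}\to w^*$. By Lemma 1 and (4.5), $w_k^{\rm N}$ exists for large $k\in\mathcal K$, satisfies $Ax_k^{\rm N}=b$, and tends to $w^*$. By (3.1) with $d=d_k$, its residual satisfies

$$\rho_k\stackrel{\rm def}{=}\|F(w_k^{\rm N})-\mu_{k+1}u\|=\mathcal O\big(\|d_x\|(\|d_x\|+\|d_z\|)\big).\tag{5.1}$$

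We first record what the residual tells us about a trial point.

**Lemma 2** *Assume **A1**–**A6**. Let $\{\bar w_k\}_{\mathcal K}\to w^*$ with $A\bar x_k=b$, and put $\bar\rho_k=\|F(\bar w_k)-\mu_{k+1}u\|$.*

*(i) If $\bar\rho_k=o(\mu_{k+1}^{1+\gamma_{k+1}})$, then $(\bar x_k,\bar z_k)$ passes test $k+1$ for all large $k\in\mathcal K$.*

*(ii) If $(x_{k+1},z_{k+1})=(\bar x_k,\bar z_k)$ for all large $k\in\mathcal K$, then $w_{k+1}=w^*+\mu_{k+1}v+\mathcal O(\bar\rho_k+\mu_{k+1}^2)$ along $\mathcal K$.*

**Proof.** (i) The numbers $c_i(\bar x_k)$ and $[\bar z_k]_i$ have product $\mu_{k+1}(1+o(1))$, and their sum has a positive limit by **A4**. Both are therefore eventually positive, which gives (4.1). Conditions (4.2) and (4.3) follow from (4.6), since $N^TA^T=0$ and $\|g\|_{[M]}\le\epsilon_M^{-1/2}\|g\|$.

(ii) Formula (4.4) is continuous and returns $y^*$ at $(x^*,z^*)$, so $\{w_{k+1}\}_{\mathcal K}\to w^*$. Replacing $\bar y_k$ by the least-squares multiplier cannot increase the residual. Hence $F(w_{k+1})=\mu_{k+1}u+\mathcal O(\bar\rho_k)$, where $\bar\rho_k\to0$. Now apply (3.2). □

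The next lemma is the core of the proof.

**Lemma 3** *Assume **A1**–**A6**, and that $w_k-w^*=\mathcal O(\mu_k)$ along some subsequence. Then all sufficiently large $k$ are successful and, along the whole sequence,*

$$\rho_k=\mathcal O(\mu_k^2),\qquad w_{k+1}=w^*+\mu_{k+1}v+\mathcal O(\mu_k^2).\tag{5.2}$$

**Proof.** Choose $\beta>\|v\|$ so large that $\mathcal S=\{k\mid\|w_k-w^*\|\le\beta\mu_k\}$ is infinite. Along $\mathcal S$, the right-hand side of (4.5) is $\mathcal O(\mu_k)$, so $d_k=\mathcal O(\mu_k)$ and $\rho_k=\mathcal O(\mu_k^2)$. By (4.7) and Lemma 2, all large $k\in\mathcal S$ are successful and (5.2) holds along $\mathcal S$.

Consequently $\|w_{k+1}-w^*\|/\mu_{k+1}\to\|v\|<\beta$ along $\mathcal S$, so $k+1\in\mathcal S$ for every large $k\in\mathcal S$. Thus $\mathcal S$ contains all large integers. □

It remains to find such a subsequence. The stopping test does not supply one directly, because $M$ may have eigenvalues of order $1/\mu_k$. This is the only point at which the form of $M$ matters.

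**Lemma 4** *Assume **A1**–**A6** and $\{w_k\}_{\mathcal K}\to w^*$. Then, along $\mathcal K$,*

*(i) $\rho_k=\mathcal O(\mu_k^2+\mu_k^{3/2+\gamma_k})$;*

*(ii) $\rho_k=\mathcal O(\mu_{k+1})$ if every $k\in\mathcal K$ is successful.*

**Proof.** We drop the index $k$, write $\mu_+=\mu_{k+1}$, and evaluate functions at $w_k$ unless indicated. By (4.2) and (4.6), $c_iz_i=\Theta(\mu)$ for every $i$.

(i) Put $g=\nabla_x\mathcal L(w)$ and

$$q=N(N^TMN)^{-1}N^Tg,\qquad s=C^{-1}ZJq.$$

Then $q^TMq=\|g\|_{[M]}^2=\mathcal O(\mu^{2+2\gamma})$ by (4.3), so $q=\mathcal O(\mu^{1+\gamma})$ by **A5**. Furthermore,

$$\sum_i\frac{c_i}{z_i}s_i^2=q^TMq-q^TWq=\mathcal O(\mu^{2+2\gamma}).$$

As $c_i/z_i=c_iz_i/z_i^2=\Omega(\mu)$, we obtain $s=\mathcal O(\mu^{1/2+\gamma})$.

Since $N^Tg=N^TMq=N^T(Wq+J^Ts)$, there is a vector $r$ with $g=NN^TWq+J^Ts+A^Tr$. Therefore (4.5) may be written as

$$F'(w)\left(d-\begin{bmatrix}0\\-r\\s\end{bmatrix}\right)=-\begin{bmatrix}NN^TWq\\0\\Cz+ZJq-\mu_+e\end{bmatrix}=\mathcal O(\mu),$$

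where we used **A5** and $q=NN^Tq$. Hence $d_x=\mathcal O(\mu)$ and $d_z=s+\mathcal O(\mu)$, and (5.1) gives (i).

(ii) Because $d_x=\mathcal O(\mu)$, the third block row of (4.5) yields

$$c_i\,[d_z]_i=\mu_+-z_i\,c_i(x^{\rm N})+\mathcal O(\mu^2).\tag{5.3}$$

If $i\notin\mathcal A$, then $c_i=\Theta(1)$ and $z_i=\Theta(\mu)$, so $[d_z]_i=\mathcal O(\mu)$. If $i\in\mathcal A$, then $z_i$ and $z_i^{\rm N}$ tend to $z_i^*>0$, so tests $k$ and $k+1$ give $c_i=\Theta(\mu)$ and $c_i(x^{\rm N})=\Theta(\mu_+)$. In both cases (5.3) shows that $\mu[d_z]_i=\mathcal O(\mu_++\mu^2)=\mathcal O(\mu_+)$. Now (5.1) gives (ii). □

We can now give conditions under which the Newton step is accepted. The following is our replacement for [7, Theorem 6].

**Theorem 5** *Assume **A1**–**A6** and $\{w_k\}_{\mathcal K}\to w^*$. Suppose that, along $\mathcal K$, either $\nabla_x\mathcal L(w_k)=\mathcal O(\mu_k)$ or*

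$$\mu_k^{3/2+\gamma_k}=o\big(\mu_{k+1}^{1+\gamma_{k+1}}\big).\tag{5.4}$$

*Then all large $k\in\mathcal K$ are successful, and $\rho_k=o(\mu_{k+1})$ along $\mathcal K$.*

**Proof.** In the first case $F(w_k)=\mathcal O(\mu_k)$, so Lemma 3 applies by (3.2). In the second, Lemma 4(i), (4.7) and (5.4) give $\rho_k=o(\mu_{k+1}^{1+\gamma_{k+1}})$, and Lemma 2(i) applies. □

By (4.7), condition (5.4) is automatic when $\gamma_k\ge\frac12$. Neither alternative in Theorem 5 is required in the main theorem.

**Theorem 6** *Assume **A1**–**A6**, that $\{w_k\}_{\mathcal K}\to w^*$, and that infinitely many $k\in\mathcal K$ are successful. Then all sufficiently large $k$ are successful, the whole sequence $\{w_k\}$ converges to $w^*$, and (5.2) holds.*

*If the barrier parameter obeys (4.8), then, for every vector $\ell$ with $\ell^Tv\ne0$,*

$$\frac{\ell^T(w_{k+1}-w^*)}{\ell^T(w_k-w^*)}=(1+o(1))\frac{\mu_{k+1}}{\mu_k}=\Theta(\mu_k^{\tau_k-1}),\tag{5.5}$$

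*so that $\ell^Tw_k$ converges Q-superlinearly.*

**Proof.** Along the successful indices of $\mathcal K$, Lemmas 4(ii) and 2(ii) give $w_{k+1}-w^*=\mathcal O(\mu_{k+1})$. Lemma 3 therefore applies and proves the first assertions. By (5.2) and (4.7),

$$\ell^T(w_k-w^*)=\mu_k\big(\ell^Tv+o(1)\big).\tag{5.6}$$

This yields (5.5), and the ratio tends to zero because $\tau_k\ge1+\epsilon_\tau$. □

Theorem 6 contains [7, Theorem 9]. That result assumes that the Newton point becomes the next iterate for all large $k\in\mathcal K$, and it is stated in coordinates chosen so that no component of $v$ vanishes. Letting $\ell$ range over the coordinate functionals of any such system turns (5.5) into [7, (6.41)]. Some restriction on $\ell$ is necessary: for $\min\{x\mid x\ge0\}$, every Newton step gives $z=z^*$ exactly, so the quotient for $z$ is undefined.

We also recover [7, Corollary 10].

**Corollary 7** *Under the assumptions of Theorem 6, including (4.8), suppose that $\gamma_k\to0$ and $\tau_k=2/(1+\gamma_{k+1})-\epsilon_\tau$. If $\ell^Tv\ne0$ and $1<\sigma<2-\epsilon_\tau$, then*

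$$|\ell^T(w_{k+1}-w^*)|=\mathcal O\big(|\ell^T(w_k-w^*)|^\sigma\big).$$

**Proof.** By (5.6), the two quantities compared are $\Theta(\mu_k^{\tau_k})$ and $\Theta(\mu_k^\sigma)$, and $\tau_k\to2-\epsilon_\tau>\sigma$. □

**Remark 5.1.** Lemmas 2 and 3 use no property of $M$ other than its eigenvalue bound. They therefore cover the unpreconditioned test, with $M=I$ and $\gamma_k=0$. That test gives $F(w_k)=\mathcal O(\mu_k)$ directly. By (3.2), Lemma 3 then applies whenever $w^*$ is a limit point, and neither Lemma 4 nor a hypothesis of success is needed. ■

**Remark 5.2.** With the preconditioned test, a simple safeguard removes the hypothesis of success from Theorem 6 and Corollary 7. Suppose that after a rejection the inner minimization first tries a second Newton step for $F(w)=\mu_{k+1}u$, taken from the possibly infeasible point $w_k^{\rm N}$.

If only finitely many $k\in\mathcal K$ were successful, this step would be tried for all large $k\in\mathcal K$. By (3.1) and Lemma 4(i), its residual would be $\mathcal O(\rho_k^2)=\mathcal O(\mu_k^3)$. By Lemma 2, it would be accepted and give $w_{k+1}-w^*=\mathcal O(\mu_{k+1})$. Lemma 3 would then make all large $k$ successful, a contradiction. Thus Theorem 6 applies, and the second step is needed only finitely often. ■

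## 6 An example

We now show that acceptance does not follow from **A1**–**A6** and (4.8) alone. With $x=(\xi,\eta)$ and no equality constraints, consider

$$\min\ \xi+\tfrac12\eta^2\quad\text{s.t.}\quad c(x)=\xi(1+\eta)\ge0,\qquad F(w)=\begin{bmatrix}1-z(1+\eta)\\ \eta-z\xi\\ z\xi(1+\eta)\end{bmatrix}.$$

Assumptions **A1**–**A4** hold at $w^*=(0,0,1)$, and $v=(1,1,-1)$. Fix $\gamma$ and $\tau$ with

$$0<\gamma<\frac12,\qquad \frac{3/2+\gamma}{1+\gamma}<\tau<\frac2{1+\gamma}.\tag{6.1}$$

Take $\mu_0$ small, $\mu_{k+1}=\mu_k^\tau$, $\epsilon_k^{\rm C}=\mu_k/2$, $\epsilon_k^{\rm D}=2\mu_k^{1+\gamma}$ and $W=I$. For small $\epsilon_\tau$, these choices satisfy **A5**, **A6**, (4.8) and all the parameter conditions of [7, Theorem 6]. Writing $\mu=\mu_k$, define

$$w_k=(\mu,\mu,1-\delta),\qquad\delta=\mu^{1/2+\gamma},$$

so that $\mu=o(\delta)$ and $w_k\to w^*$.

*The point $w_k$ passes test $k$.* It is strictly feasible, and $cz=\mu(1+o(1))$. Direct calculation gives $\nabla_x\mathcal L(w_k)=(\delta-\mu)\nabla c+\mu^2e$. Since $M=I+(z/c)\nabla c\nabla c^T$, we have $\|\nabla c\|_{[M]}^2\le c/z$, whence

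$$\|\nabla_x\mathcal L(w_k)\|_{[M]}\le\delta\sqrt{c/z}+\sqrt2\,\mu^2=(1+o(1))\mu^{1+\gamma}.$$

*Its Newton point fails test $k+1$.* Comparing (4.5) with (3.1) for the increment $w^*-w_k$ gives

$$d_k=w^*-w_k+\mathcal O(\mu\delta+\mu^\tau)=(-\mu,-\mu,\delta)+o(\mu).\tag{6.2}$$

The second component of $\nabla_x\mathcal L$ is the quadratic $\eta-z\xi$, whose linearization vanishes at the Newton point. Its value there is thus $-d_zd_\xi=(1+o(1))\mu^{3/2+\gamma}$. If that point satisfies (4.1), its preconditioner has $M_{22}=1+z^{\rm N}\xi^{\rm N}/(1+\eta^{\rm N})\to1$. The Cauchy–Schwarz inequality $|g_2|\le\sqrt{M_{22}}\,\|g\|_{[M]}$ and (6.1) then give

$$\|\nabla_x\mathcal L(w_k^{\rm N})\|_{[M]}\ge(1+o(1))\mu^{3/2+\gamma}>2\mu^{\tau(1+\gamma)}=\epsilon_{k+1}^{\rm D}.$$

Hence $\{w_k\}$ is an admissible output of Algorithm 4.1 in which no index is successful. If moreover $\tau>3/2+\gamma$, as for $\gamma=1/10$ and $\tau=7/4$, the Newton point is infeasible, because (5.3) and (6.2) give

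$$z\,c(x_k^{\rm N})=\mu^\tau-(1+o(1))\mu^{3/2+\gamma}<0.$$

This contradicts [7, Theorem 6] as stated. The step that fails there is the estimate $d_k=\mathcal O(\mu_k)$ of [7, (6.11)], which holds for $d_x$ but, by (6.2), need not hold for $d_z$.

For constant parameters, (5.4) reads $\tau<(3/2+\gamma)/(1+\gamma)$, so (6.1) shows that this threshold cannot be raised. Finally, the error ratio for $z_k$ in the example is $(\mu_{k+1}/\mu_k)^{1/2+\gamma}$, which violates (5.5) although $v_z\ne0$. The hypothesis of success in Theorem 6 therefore cannot be dropped when the inner minimization is arbitrary.

## 7 Conclusion

The componentwise convergence theorem of [7] rests on one fact: near a nondegenerate solution, a Newton step turns an error of order $\mu_k$ into the error $\mu_{k+1}v+\mathcal O(\mu_k^2)$. Under (4.7), this gives acceptance of all later steps, convergence of the whole sequence and the componentwise rates. The preconditioner affects only how an error of order $\mu_k$ is first reached. Acceptance along a convergent subsequence suffices for this, as does condition (5.4) or the safeguard of Remark 5.2.
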